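\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.8cm]{geometry}

\newcommand{\X}{\mathbb X}
\newcommand{\F}{\mathbb F}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\Var}{Var}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}

\begin{document}

\begin{center}
{\bf\large Consistency, exact exponents and rates of posteriors\\ for priors with independent splits}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Many nonparametric priors, among them all P\'olya trees, distribute mass along nested binary partitions by independent random splits. Suppose that the mean splits are bounded away from $0$ and $1$ and that the true distribution has a density with respect to the prior mean. We prove that Hellinger consistency, almost sure exponential Hellinger consistency and membership of the truth in the Hellinger support of the prior are equivalent. No Kullback-Leibler support or entropy condition is needed. If, in addition, the splits have full support, a consistent posterior gives mass $(1-\varepsilon^2/2)^{2n+o(n)}$ to the complement of the Hellinger ball of radius $\varepsilon$. In particular, the canonical P\'olya tree with parameters $a_m$ is Hellinger consistent at every density if $\sum 1/a_m<\infty$, and at none otherwise. In the first case we also find the exact exponent for Kullback-Leibler neighborhoods of any density of finite entropy. For arbitrary independent splits, the prior mass condition alone gives the usual convergence rate up to a logarithmic factor, which cannot be removed from our bound. Under Kullback-Leibler support, the method for exponents also applies to Dirichlet mixtures of unimodal kernels on the line, without tail conditions.
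\end{abstract}

\section{Introduction}

Let $X_1,X_2,\dots$ be independent observations with distribution $P_0$ on a Polish space $\X$, and let $E_0$ denote expectation over them. Let $\Pi$ be a prior and $\Pi_n$ its posterior given $X_1,\dots,X_n$. We write $\|P-Q\|$ for the total variation norm, $H(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$ for the squared Hellinger distance and $K(P,Q)=\int\log(dP/dQ)\,dP$ for the Kullback-Leibler divergence. We abbreviate $K(P)=K(P_0,P)$. If $\Pi$ lives on the set $\F$ of densities with respect to a $\sigma$-finite measure $\mu$ and $P_0$ has density $f_0$, then
$$\Pi_n(A)=\frac{Z_n(A)}{Z_n(\F)},\qquad Z_n(A)=\int_A\prod_{i=1}^n\frac{f(X_i)}{f_0(X_i)}\,\Pi(df).$$
A density $f$ is identified with its distribution $P_f$. The posterior is \emph{consistent} at $P_0$ if $\Pi_n(H(P,P_0)\ge\varepsilon)\to0$ for all $\varepsilon>0$. It is \emph{exponentially consistent} if this remains true after multiplication by $e^{n\beta_\varepsilon}$ for some constants $\beta_\varepsilon>0$. We say that $P_0$ is in the \emph{Hellinger support} of $\Pi$ if all Hellinger balls around $P_0$ have positive prior mass, and in the \emph{Kullback-Leibler support} if all sets $\{K<\varepsilon\}$ do.

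Since Schwartz \cite{sch}, general consistency theorems have combined Kullback-Leibler support with a restriction on the size of the prior. Barron, Schervish and Wasserman \cite{bsw} and Ghosal, Ghosh and Ramamoorthi \cite{ggr} use the entropy of sieves. Walker \cite{wal} uses square roots of prior masses, and Xing and Ranneby \cite{xr2} use the Hausdorff $\alpha$-entropy. Given Kullback-Leibler support, Barron \cite{bar} characterized exponential consistency by tests, and Xing and Ranneby \cite{xr1} characterized it by fractional moments of $Z_n(A)$ outside exceptional sets of samples. These characterizations do not say which concrete priors qualify, what the exponent is, or what happens without Kullback-Leibler support.

We answer these questions for priors with independent splits. Let $B_v$, indexed by the finite binary words $v$, be sets which generate the Borel $\sigma$-algebra, with $B_\emptyset=\X$ and $B_v$ the disjoint union of $B_{v0}$ and $B_{v1}$. We call $v$ a \emph{node} of depth $|v|$ and write $v$ for $B_v$. The prior has \emph{independent splits} if
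$$P(v0)=V_v\,P(v),\qquad P(v1)=(1-V_v)\,P(v),$$
where the variables $V_v\in[0,1]$ are independent with arbitrary laws $\pi_v$. Coding each point by the nodes containing it, we may and do take $\X=\{0,1\}^{\mathbb N}$ for such priors. Let $n_v$ be the number of observations in $v$. Under $\Pi_n$ the splits are again independent, with laws proportional to
\begin{equation}\label{update}
t^{n_{v0}}(1-t)^{n_{v1}}\,\pi_v(dt).
\end{equation}
We use this version of the posterior whether or not the prior is dominated. Consistency is understood to include that (\ref{update}) can almost surely be normalized. The \emph{canonical P\'olya tree} has $\pi_v={\rm Beta}(a_m,a_m)$ for $|v|=m$.

These priors are tail-free, so by the theorems of Freedman \cite{fre} and Fabius \cite{fab} the posterior is weakly consistent throughout the weak support. Much less has been known in the Hellinger distance. The canonical P\'olya tree produces densities when $\sum1/a_m<\infty$, by Kraft \cite{kra}. Its Hellinger consistency, at densities of finite entropy, was proved for $a_m=8^m$ in \cite{bsw} and for $a_m=m^{3+\delta}$ in \cite{wal}. Corr\^ea, Stern and Stern \cite{css} used its multiplicative structure to give sufficient conditions for Kullback-Leibler consistency. Castillo \cite{cas} and Castillo and Mismer \cite{cm} obtained rates at H\"older densities for particular split laws. As for exponents, Ganesh and O'Connell \cite{go} proved a large deviation principle for Dirichlet posteriors in the weak topology. Shalizi \cite{sha} obtained Kullback-Leibler exponents in general models, assuming uniform convergence of log-likelihoods on sieves.

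Theorem \ref{thm:1} is a Hellinger analogue of the Freedman--Fabius theorem. Suppose that the mean splits stay away from $0$ and $1$. Then the posterior is consistent at a distribution with a density with respect to the prior mean exactly when that distribution is in the Hellinger support. In that case it is exponentially consistent, with exponents governed by $K$. Theorem \ref{thm:2} gives corresponding bounds under Kullback-Leibler support, for all dominated priors with independent splits and for a class of unimodal mixtures. Theorem \ref{thm:3} gives the exact exponent of Kullback-Leibler neighborhoods for absolutely continuous canonical P\'olya trees and truths of finite entropy. Theorem \ref{thm:4} bounds the posterior risk of every prior with independent splits in terms of prior mass alone. To our knowledge these results are new. All of our results on splits use independence of all the $V_v$, which is more than the independence between depths that defines a tail-free prior.

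\section{Exponential Consistency of Posterior Distributions}

Put $p_v=P_0(v0)/P_0(v)$ when $P_0(v)>0$, and $\bar p_v=E_\Pi V_v$, $s_v=\Var_\Pi V_v$. For a set $A$ of distributions let
$$K_*(A)=\lim_{\delta\downarrow0}\ \inf\{K(Q):\ \|Q-P\|\le\delta\ \text{for some }P\in A\}.$$

\begin{thm}\label{thm:1}
Suppose that $\Pi$ has independent splits with $c\le\bar p_v\le1-c$ for some $c>0$ and all $v$. Let $\mu=E_\Pi P$ and let $P_0\ll\mu$. Then the following statements are equivalent.
\begin{itemize}
\item[\rm(i)] The posterior is consistent at $P_0$ in probability.
\item[\rm(ii)] The posterior is exponentially consistent at $P_0$ almost surely.
\item[\rm(iii)] $P_0$ is in the Hellinger support of $\Pi$.
\item[\rm(iv)] $p_v$ is in the support of $\pi_v$ whenever $P_0(v)>0$, and $\sum_{v\ni x}s_v<\infty$ for $P_0$-almost all $x$.
\end{itemize}
If they hold, then almost surely, for all measurable $A$, all $\delta>0$ and all $Q\ll\mu$ in the Hellinger support,
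\begin{align}
\limsup_{n\to\infty}\tfrac1n\log\Pi_n(A)&\le-K_*(A),\label{upper}\\
\liminf_{n\to\infty}\tfrac1n\log\Pi_n(\|P-Q\|<\delta)&\ge-K(Q).\label{lower}
\end{align}
If moreover every $\pi_v$ has support $[0,1]$, then almost surely
\begin{equation}\label{exact}
\lim_{n\to\infty}\tfrac1n\log\Pi_n\bigl(H(P,P_0)\ge\varepsilon\bigr)=2\log\bigl(1-\varepsilon^2/2\bigr),\qquad0<\varepsilon<\sqrt2.
\end{equation}
\end{thm}

Since $K$ is lower semicontinuous, (\ref{upper}) and (\ref{lower}) match on balls shrinking to $Q$. The enlargement of $A$ in $K_*$ is that of the extended large deviation principle of Borovkov and Mogul'skii \cite{bm}.

The proof rests on a variant of the smoothness condition of Barron \cite{bar}, which compares a density with its cell averages. We allow the density to be arbitrary on cells of small $P_0$-probability, however much of its own mass it puts there. For a measurable set $I$ write
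$$\omega(f,I)=\int_I\Bigl|f-\frac{P_f(I)}{\mu(I)}\Bigr|\,d\mu,$$
where the ratio is read as $0$ if $\mu(I)$ is $0$ or $\infty$.

\begin{defn}
A density $f$ is $\eta$-flat on a finite partition if some union $U$ of cells satisfies $P_0(U)\le\eta$ and $\sum_{I\not\subset U}\omega(f,I)\le\eta$, the sum being over cells. A prior on $\F$ is flat at $P_0$ if for each $\eta>0$ there are partitions ${\cal I}_n$, with at most $\eta n$ cells for large $n$, such that
$$\tfrac1n\log\Pi\bigl(f\text{ is not $\eta$-flat on }{\cal I}_n\bigr)\longrightarrow-\infty.$$
\end{defn}

Flatness controls the fractional moments considered in \cite{xr1}. Put $M_\alpha(P)=\int(dP)^\alpha(dP_0)^{1-\alpha}$, so that $M_{1/2}(P)=1-H(P,P_0)^2/2$.

\begin{lem}\label{lem:1}
Let $P_0\ll\mu$ and let $\Pi$ be flat at $P_0$. Then for $0<\alpha<1$ and $t>0$,
$$\limsup_{n\to\infty}\tfrac1n\log E_0\,Z_n(M_\alpha\le t)^\alpha\le\log t.$$
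Consequently $\limsup\frac1n\log Z_n(M_\alpha\le t)\le\alpha^{-1}\log t$ almost surely.
\end{lem}

\begin{proof}
Fix $\eta$ and let $N\le\eta n$ be the number of cells of ${\cal I}_n$. Classify the $\eta$-flat densities in $\{M_\alpha\le t\}$ by the set $U$ and the integers $\lfloor nP_f(I)\rfloor$, $I\in{\cal I}_n$. There are at most
$$2^N\binom{n+N}{N}\le\bigl(2e(1+1/\eta)\bigr)^{\eta n}$$
classes. Let $B$ be a class and fix $g\in B$. Every member of $B$, and hence every mixture $\bar f$ of members of $B$, satisfies $\int_{\X\setminus U}|\bar f-g|\,d\mu\le3\eta$. H\"older's inequality on $\X\setminus U$ and on $U$ gives
$$M_\alpha(\bar f)\le t+(3\eta)^\alpha+\eta^{1-\alpha}=:t_\eta.$$
We now use Walker's argument \cite{wal}; see also \cite[Proposition 3]{rsm}. We have $Z_{j+1}(B)=Z_j(B)\bar f_j(X_{j+1})/f_0(X_{j+1})$, where $\bar f_j$ is a mixture over $B$ determined by $X_1,\dots,X_j$. Hence $E_0Z_n(B)^\alpha\le t_\eta^n$. The set $B'$ of densities which are not $\eta$-flat satisfies $E_0Z_n(B')^\alpha\le\Pi(B')^\alpha$. Subadditivity of $z\mapsto z^\alpha$ yields
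$$E_0Z_n(M_\alpha\le t)^\alpha\le\bigl(2e(1+1/\eta)\bigr)^{\eta n}\,t_\eta^n+\Pi(B')^\alpha.$$
Let $n\to\infty$ and then $\eta\to0$. The last assertion follows from Markov's inequality and the Borel-Cantelli lemma.
\end{proof}

The next lemma shows that independence and absolute continuity alone force flatness. We write $f_m$ for the function equal to $P(v)/\mu(v)$ on each node $v$ of depth $m$.

\begin{lem}\label{lem:2}
Suppose that $\Pi$ has independent splits and that $P\ll\mu:=E_\Pi P$ almost surely. Then $\Pi$ is flat at every $P_0\ll\mu$.
\end{lem}

\begin{proof}
Let $N\ge2$. Call a node \emph{heavy} if $\mu(v)>1/N$ and \emph{light} otherwise. The heavy nodes form a tree with at most $N$ ends, an end being a leaf or an infinite path. This tree has fewer than $N$ branching nodes. Therefore the nodes with exactly one heavy child form at most $2N$ maximal chains. Cut each chain into consecutive groups, closing a group as soon as its light children have total $\mu$-mass at least $1/N$. There are at most $N$ closed groups, and at most one further group, possibly infinite, in each chain.

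Partition $\X$ into the heavy leaves, the unions of the light children of each group, and the single points given by the infinite heavy paths. There are at most $4N$ cells. Single points and $\mu$-null cells have $\omega=0$, and we disregard them. Every other cell $I$ has $\mu(I)\le2/N$.

Fix $m$. For large $N$ every node of depth at most $m$ and positive mass is heavy. Then each cell lies in a single node of depth $m$, up to a null set, and so $\sum_I\omega(f,I)\le2\|f-f_m\|$. By martingale convergence,
\begin{equation}\label{bN}
b_N:=E_\Pi\sum_I\omega(f,I)\longrightarrow0\qquad(N\to\infty).
\end{equation}

Let $v_I$ be the heavy leaf, or the top node of the group, that defines $I$. In the first case let $T_I$ consist of the leaf and its descendants. In the second case let it consist of the nodes of the group, their light children and the descendants of those children. The sets $T_I$ are disjoint. The restriction of $P$ to $I$ is $P(v_I)$ times a measure determined by the splits in $T_I$. Thus
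$$\omega(f,I)=P(v_I)\,O_I,$$
where $O_I\ge0$ is a function of those splits. The variables $O_I$ are independent, and each $O_I$ is independent of $P(v_I)$.

Fix $\gamma>0$ and call $I$ \emph{bad} if $O_I>\gamma^2\mu(I)/\mu(v_I)$. Since $E_\Pi\omega(f,I)=\mu(v_I)E_\Pi O_I$, Markov's inequality gives
$$\sum_I\mu(I)\,\Pi(I\text{ is bad})\le b_N/\gamma^2.$$
Let $Y$ be the total $\mu$-mass of the bad cells. Then $NY/2$ is a sum of independent variables in $[0,1]$, so for every $\lambda>0$,
$$\Pi(Y>\gamma)\le\exp\Bigl\{-\frac N2\bigl(\lambda\gamma-e^\lambda b_N/\gamma^2\bigr)\Bigr\}.$$
As $\lambda$ is arbitrary, (\ref{bN}) shows that $\frac1N\log\Pi(Y>\gamma)\to-\infty$.

Suppose that $Y\le\gamma$. Let $U$ be the union of the bad cells and of the cells with $P(v_I)>\mu(v_I)/\gamma$. The highest nodes $v$ with $P(v)>\mu(v)/\gamma$ are disjoint and have total $\mu$-mass at most $\gamma$. Hence $\mu(U)\le2\gamma$. Every remaining cell satisfies $\omega(f,I)\le\gamma\mu(I)$. Given $\eta$, choose $\gamma\le\eta$ so small that $\mu(U)\le2\gamma$ implies $P_0(U)\le\eta$, and take $N=\lfloor\eta n/4\rfloor$.
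\end{proof}

\begin{lem}\label{lem:3}
If $z<K_*(A)$, then $A\subset\{M_\alpha\le e^{-\alpha z}\}$ for all sufficiently small $\alpha>0$.
\end{lem}

\begin{proof}
Take $z<z'<K_*(A)$. Choose $\delta$ so small that $z'+\log(1-\delta)>z$ and that $Q=(1-\delta)P+\delta P_0$ satisfies $K(Q)\ge z'$ for all $P\in A$. Let $r\ge\delta$ be the density with respect to $P_0$ of the absolutely continuous part of $Q$. For $\alpha\le1/2$, Taylor's formula gives $r^\alpha\le1+\alpha\log r+C_\delta\alpha^2(1+r)$. Therefore
$$M_\alpha(P)\le(1-\delta)^{-\alpha}M_\alpha(Q)\le(1-\delta)^{-\alpha}\exp\bigl(-\alpha z'+2C_\delta\alpha^2\bigr),$$
which is at most $e^{-\alpha z}$ for small $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
In this proof $C$ denotes constants depending only on $c$. The measure $\mu$ has no atoms. Let $W_v(x)=V_v/\bar p_v$ for $x\in v0$ and $W_v(x)=(1-V_v)/(1-\bar p_v)$ for $x\in v1$. Then
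$$f_m(x)=\prod_{v\ni x,\,|v|<m}W_v(x),\qquad E_\Pi W_v=1,\qquad0\le W_v\le\frac1c,\qquad s_v\le\Var_\Pi W_v\le\frac{s_v}{c^2}.$$

\emph{Necessity of} (iv). This is the easy half of Kakutani's dichotomy \cite{kak}. Let $D=\{x:\sum_{v\ni x}s_v=\infty\}$. Since
$$1-E_\Pi\sqrt{W_v}=\tfrac12E_\Pi(\sqrt{W_v}-1)^2\ge cs_v/8,$$
the martingale $f_m(x)$ tends to $0$ almost surely for $x\in D$. The same holds under $\Pi_n$ if $x$ is not an observation, because only finitely many splits on its path are updated. The limit of $f_m$ is the density of the absolutely continuous part of $P$. By Fubini's theorem, $P$ is therefore singular to $\mu$ on $D$, almost surely under $\Pi$ and under every $\Pi_n$. This forces $\|P-P_0\|\ge P_0(D)$. Also, $V_v$ stays in the support of $\pi_v$ under $\Pi$ and $\Pi_n$. Hence each of (i) and (iii) implies (iv). Clearly (ii) implies (i).

\emph{Pruning the tree.} Assume (iv). Let $Q\ll\mu$ have density $g$, satisfy $K(Q)<\infty$, and satisfy (iv) in place of $P_0$. The choice $Q=P_0$ is allowed. Define $f_{0,m}$ and $g_m$ in the same way as $f_m$. Fix $0<\gamma<c^2/8$. For a given $m$, stop each path at the first node $v$ with $|v|\ge m$ at which either
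\begin{itemize}
\item the sum of the $s_u$ along the path, from depth $m$ up to and including $v$, exceeds $\gamma$, or
\item $f_{0,|v|}>f_{0,m}+\gamma$ on $v$.
\end{itemize}
Let $S$ be the set of stopping nodes and $U$ their union. By (iv) and martingale convergence we can choose $m$ so large that
$$P_0(U)\le\gamma,\qquad Q(U)\le\gamma,\qquad\|g-g_m\|\le\gamma.$$
Call a node \emph{alive} if neither it nor any ancestor is in $S$. For a distribution $P$, let $P^S$ agree with $P$ outside $U$ and spread the mass $P(v)$ proportionally to $\mu$ on each $v\in S$.

Under $\Pi$ the measure $P^S$ has independent splits, equal to $V_v$ at alive nodes and to $\bar p_v$ elsewhere. Its mean is $\mu$. Put
$$\zeta(x)=\prod\{W_v(x):\ v\ni x,\ v\text{ alive},\ |v|\ge m\}.$$
The $s_v$ occurring in this product sum to at most $\gamma$. So the product converges in every $L^q(\Pi)$, $q<\infty$, and has mean $1$. It follows that $P^S$ almost surely has the density $f^S=f_m\zeta$. By (iv) the laws (\ref{update}) can almost surely be normalized. Since they factorize over the nodes,
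\begin{equation}\label{pruned}
\Pi_n(P^S\in A)=\frac{Z_n^S(A)}{Z_n^S(\F)},\qquad Z_n^S(A)=\int_{\{P^S\in A\}}\prod_{i=1}^n\frac{f^S(X_i)}{f_0^S(X_i)}\,d\Pi,
\end{equation}
where $f_0^S$ is the density of $P_0^S$. The functions $f^S$ and $f_0^S$ are constant on each $v\in S$. Hence $Z_n^S$ has the same law whether the data come from $P_0$ or from $P_0^S$.

We have $f_0^S\le f_{0,m}+\gamma$ outside $U$. On a stopping node of depth $m$ we have $f_0^S=f_{0,m}$. On a deeper one, comparison with its parent gives $f_0^S\le(f_{0,m}+\gamma)/c$. Consequently
\begin{equation}\label{klbound}
E_0\log\frac{f_0^S}{g_m}(X_1)\le E_0\log\frac{f_{0,m}}{g_m}(X_1)+\gamma+\gamma\log\frac1c\le K(Q)+C\gamma.
\end{equation}

\emph{A lower bound for $Z_n^S$.} Fix the data. Let $T$ be the event $f_m\ge(1-\gamma)g_m$. It has positive prior probability because $Q$ satisfies (iv), and on it $\|f_m-g_m\|\le2\gamma$. Let $G$ be the event that $|V_v-\bar p_v|\le c/2$ at every alive node of depth at least $m$ which contains an observation. Each of these constraints fails with probability at most $4s_v/c^2\le1/2$. Hence $\Pi(G)\ge e^{-8n\gamma/c^2}$, and $G$ is independent of $T$.

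Let $\nu=\Pi(\cdot\mid T\cap G)$. Under $\nu$ the splits of depth at least $m$ are independent of each other and of $f_m$, and
$$|E_\nu(W_v-1)|\le Cs_v,\qquad E_\nu(W_v-1)^2\le Cs_v.$$
Multiplying along a path gives $E_\nu(\zeta(x)-1)^2\le C\gamma$ for all $x$. Thus $E_\nu\|f^S-f_m\|\le C\sqrt\gamma$. The factors of $\zeta(X_i)$ satisfy $|W_v-1|\le1/2$, so that $|\log W_v-(W_v-1)|\le(W_v-1)^2$. Thus $E_\nu|\log\zeta(X_i)|\le C\sqrt\gamma$. By Markov's inequality, with $\nu$-probability at least $1/2$ we have both $\|f^S-g\|\le C\sqrt\gamma$ and $\sum_i\log\zeta(X_i)\ge-Cn\sqrt\gamma$. With $A_\gamma=\{f:\|f-g\|\le C\sqrt\gamma\}$ we obtain
\begin{equation}\label{finite}
Z_n^S(A_\gamma)\ge\tfrac12\,\Pi(T)\,e^{-Cn\sqrt\gamma}\prod_{i=1}^n\frac{g_m(X_i)}{f_0^S(X_i)}.
\end{equation}
By (\ref{klbound}) and the law of large numbers,
\begin{equation}\label{denominator}
\liminf_{n\to\infty}\tfrac1n\log Z_n^S(A_\gamma)\ge-K(Q)-C\sqrt\gamma\qquad\text{almost surely}.
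\end{equation}

\emph{Proof of} (iii) \emph{and} (\ref{lower}). We have $\|P-P^S\|\le2P^S(U)\le2\gamma+2\|P^S-Q\|$. So $P^S\in A_\gamma$ implies $\|P-Q\|\le C\sqrt\gamma$. Taking $n=0$ and $Q=P_0$ in (\ref{finite}) proves (iii).

Since $E_0Z_n^S(\F)\le1$, we have $\limsup\frac1n\log Z_n^S(\F)\le0$ almost surely. Now (\ref{pruned}) and (\ref{denominator}) give (\ref{lower}) for the given $Q$, on letting $\gamma\to0$. Every $Q\ll\mu$ in the Hellinger support satisfies (iv), by the first part of the proof. To get a single null set, apply the result to a countable dense subset of those $Q$ with $K(Q)\le z$, for each rational $z$.

\emph{Proof of} (ii) \emph{and} (\ref{upper}). Take $Q=P_0$. If $M_\alpha(P)\le t$, then H\"older's inequality on $U$ gives $\int(dP^S)^\alpha(dP_0^S)^{1-\alpha}\le t+\gamma^{1-\alpha}$. Apply Lemmas \ref{lem:1} and \ref{lem:2} to the law of $P^S$, with true distribution $P_0^S$, and bound the denominator in (\ref{pruned}) by (\ref{denominator}). Letting $\gamma\to0$ we get, almost surely,
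\begin{equation}\label{renyi}
\limsup_{n\to\infty}\tfrac1n\log\Pi_n(M_\alpha\le t)\le\alpha^{-1}\log t
\end{equation}
for all rational $\alpha\in(0,1)$ and all $t>0$. Lemma \ref{lem:3} turns this into (\ref{upper}). The case $\alpha=1/2$ gives the upper bound in (\ref{exact}), and hence (ii).

\emph{The lower bound in} (\ref{exact}). Let $0<\sqrt y<1-\varepsilon^2/2$. Put $Q=yP_0+(1-y)P_0(\cdot\mid B)$, where $P_0(B)>0$ is small; such sets exist because $P_0$ has no atoms. Then $K(Q)\le-\log y$ and $M_{1/2}(Q)\le\sqrt y+\sqrt{P_0(B)}$, so that $H(Q,P_0)>\varepsilon$. Since $Q\ll P_0$ and the $\pi_v$ have full support, $Q$ satisfies (iv). Apply (\ref{lower}) and let $\sqrt y\uparrow1-\varepsilon^2/2$.
\end{proof}

The law ${\rm Beta}(a,a)$ has variance $1/(8a+4)$. So Theorem \ref{thm:1} settles the Hellinger consistency of canonical P\'olya trees at densities.

\begin{cor}\label{cor:1}
Let $\Pi$ be a canonical P\'olya tree with mean $\mu$. If $\sum1/a_m<\infty$, then {\rm(\ref{exact})} holds for every $P_0\ll\mu$. If $\sum1/a_m=\infty$, the posterior is consistent at no $P_0\ll\mu$.
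\end{cor}

Note that Theorem \ref{thm:1} covers priors which violate the conditions of \cite{bsw,ggr,wal,xr2}. Use the dyadic partitions of $[0,1)$. For $j\ge1$ cut $[2^{-j},2^{-j+1})$ into intervals of length $2^{-2^j}$, and let $\cal D$ be the family of all these intervals. Let $V_v$ be uniform on $\{0,1\}$ if $v$ strictly contains a member of $\cal D$, and let $V_v=1/2$ otherwise. Then replace each $V_v$, independently with probability $4^{-|v|-1}$, by a uniform variable on $[0,1]$. Every density satisfies (iv). The uniform distributions on the intervals $w\in\cal D$ are mutually singular and have prior masses at least $\mu(w)/2$. Suppose that a sieve has, for a small radius, Hausdorff $\alpha$-entropy $O(n)$ for some $0\le\alpha<1$, where $\alpha=0$ corresponds to metric entropy. Then it misses half of the intervals of length $2^{-2^j}$ once $2^j$ is a large multiple of $n$. So its complement has prior mass at least of order $1/n$.

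Note also that the condition on $\bar p_v$ cannot be dropped. On $\{2,3,\dots,\infty\}$, split $\{j,\dots,\infty\}$ into $\{j\}$ and the rest, with true proportion $p_j=2^{-j}$. Then $P_0(\{\infty\})>0$. Let $V_j$ equal $1/2$ with probability $2^{-j}$, equal $p_j$ with probability $2^{-8^j}$, and equal $0$ otherwise. Then $P_0\ll\mu$ and (iii) holds. For $n=4^j$ the point $j$ is observed with probability tending to one. In that case $V_j=0$ is excluded, and the posterior odds of $p_j$ against $1/2$ are at most $2^{-8^j+j+4^j}$. So the posterior is inconsistent.

Under Kullback-Leibler support the condition on $\bar p_v$ is not needed, and mixtures can be treated in the same way.

\begin{thm}\label{thm:2}
Suppose that $\Pi$ is a prior on $\F$, that $f_0$ is in its Kullback-Leibler support, and that one of the following holds.
\begin{itemize}
\item[\rm(a)] $\Pi$ has independent splits.
\item[\rm(b)] $\Pi$ is the law of $\sum_{j\ge1}w_j\psi_j$, where the $\psi_j$ are random unimodal Lebesgue densities on $\mathbb R$ and the random weights satisfy $\frac1m\log\Pr(\sum_{j>m}w_j>\gamma)\to-\infty$ for each $\gamma>0$. Any dependence is allowed.
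\end{itemize}
Then the posterior is exponentially consistent almost surely. Moreover, almost surely, for all measurable $A$,
$$-\essinf_AK\le\liminf_{n\to\infty}\tfrac1n\log\Pi_n(A)\le\limsup_{n\to\infty}\tfrac1n\log\Pi_n(A)\le-K_*(A),$$
where the essential infimum refers to $\Pi$.
\end{thm}

\begin{proof}
The lower bound is standard; see \cite{bsw,sha}. By Fubini's theorem, almost surely $\frac1n\sum_i\log(f/f_0)(X_i)\to-K(f)$ for $\Pi$-almost all $f$. Fatou's lemma then gives $\liminf\frac1n\log Z_n(A)\ge-\essinf_AK$ for all $A$. Together with $E_0Z_n(\F)\le1$ this gives $\frac1n\log Z_n(\F)\to0$. By Lemmas \ref{lem:1} and \ref{lem:3} it remains to prove flatness, which also yields (\ref{renyi}).

In case (a), both $P_0$ and $\Pi$-almost all $P$ are absolutely continuous with respect to the prior mean. We take the prior mean as $\mu$, which does not change $Z_n$, and apply Lemma \ref{lem:2}.

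In case (b), fix $\eta$ and choose $b$ with $P_0(|x|>b)\le\eta/2$. Cut $[-b,b]$ into $N=\lfloor\eta n\rfloor-1$ intervals of equal length $\ell$, and let the rest of $\mathbb R$ be one more cell. Fix an integer $L\ge4/\eta$. A unimodal density $\psi$ with mode $x_0$ satisfies $\psi(x)\le1/|x-x_0|$. Also $\omega(\psi,I)\le\ell(\sup_I\psi-\inf_I\psi)$. By telescoping on each side of $x_0$, the intervals at distance at least $L\ell$ from $x_0$ contribute at most $2/L$ to $\sum_I\omega(\psi,I)$. At most $2L+2$ intervals are closer.

Put $m=\lfloor\gamma N/(2L+2)\rfloor$. Let $U$ consist of the outer cell and the intervals close to the modes of $\psi_1,\dots,\psi_m$. These intervals have total length at most $2b\gamma$. So $P_0(U)\le\eta$ if $\gamma\le\eta/4$ is small enough. If $\sum_{j>m}w_j\le\gamma$, then $\sum_{I\not\subset U}\omega(f,I)\le2/L+2\gamma\le\eta$. Since $m$ is of order $n$, the prior is flat.
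\end{proof}

\begin{cor}\label{cor:2}
Let $f=\int\psi_\xi\,F(d\xi)$, where the $\psi_\xi$ are unimodal densities on $\mathbb R$ and $F$ is a Dirichlet process with fixed precision $a$ and base distribution $G$. The kernel and $G$ may depend on a hyperparameter with any prior. If $f_0$ is in the Kullback-Leibler support, then the conclusions of Theorem \ref{thm:2} hold. If in addition there is no hyperparameter and $G\{\xi:M_{1/2}(\psi_\xi)<\delta\}>0$ for all $\delta>0$, then {\rm(\ref{exact})} holds.
\end{cor}

\begin{proof}
In the stick-breaking representation \cite{set}, $-a\log\sum_{j>m}w_j$ is a sum of $m$ independent standard exponential variables. Hence $\Pr(\sum_{j>m}w_j>\gamma)\le(a\log(1/\gamma))^m/m!$, and (b) holds. Without a hyperparameter we may write $f=(1-y)\psi_\xi+yf'$, where $y\sim{\rm Beta}(a,1)$, $\xi\sim G$ and $f'\sim\Pi$ are independent. Then $K(f)\le K(f')-\log y$ and $M_{1/2}(f)\le\sqrt y+M_{1/2}(\psi_\xi)$. So the essential infimum of $K$ on $\{H\ge\varepsilon\}$ is at most $-2\log(1-\varepsilon^2/2)$. The matching upper bound is (\ref{renyi}).
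\end{proof}

For normal location mixtures, Bariletto and Walker \cite{bw} recently removed tail conditions of \cite{ggr,lpw} when either the scale or the mixing distribution has a conjugate prior. They allow more general weights than Corollary \ref{cor:2} does. The corollary needs no conjugacy and gives exponents.

We now turn to Kullback-Leibler neighborhoods. Let $k(p,t)$ be the Kullback-Leibler divergence between the Bernoulli laws with parameters $p$ and $t$. The chain rule reads
\begin{equation}\label{chain}
K(P)=\sum_vP_0(v)\,k(p_v,V_v).
\end{equation}
Put $\theta(u)=(1-e^{-u})/u$, which decreases from $\theta(0)=1$ to $\theta(\infty)=0$.

\begin{thm}\label{thm:3}
Let $\Pi$ be a canonical P\'olya tree with mean $\mu$ and $\sum1/a_m<\infty$, and suppose that $K(P_0,\mu)<\infty$. Put $u_*=\limsup_{m\to\infty}(m\log2)/a_m$. Then almost surely, for all $\varepsilon>0$,
$$\limsup_{n\to\infty}\tfrac1n\log\Pi_n(K\ge\varepsilon)=-\theta(u_*)\,\varepsilon.$$
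Thus the posterior is almost surely exponentially consistent in Kullback-Leibler divergence if and only if $\liminf a_m/m>0$. The formula
\begin{equation}\label{allsets}
\lim_{n\to\infty}\tfrac1n\log\Pi_n(A)=-\essinf_AK\qquad\text{for all measurable }A
\end{equation}
holds almost surely if and only if $a_m/m\to\infty$. In particular it holds when $a_m$ is nondecreasing.
\end{thm}

\begin{proof}
\emph{Upper bound.} We may assume $u_*<\infty$. Let $0<\lambda<\theta(u_*)$ and choose $u>u_*$ with $\lambda':=\theta(u)>\lambda$. Constants $C$ now depend on $\lambda$ and $u$. For each node $w$, the sequences
$$\exp\{u(\lambda'nP_0(w)-n_w)\}\qquad\text{and}\qquad\exp\{un_w-(e^u-1)nP_0(w)\}$$
are supermartingales in $n$ starting at $1$. The probability that a given one of them ever exceeds $e^{ua_m}$ is at most $e^{-ua_m}$, and $\sum_m2^me^{-ua_m}<\infty$. Apply the Borel-Cantelli lemma, and use the law of large numbers for the finitely many exceptional nodes. Almost surely, for all large $n$ and all $v$,
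\begin{equation}\label{good}
a_{|v|}+n_{vi}\ge\lambda'nP_0(vi)\quad(i=0,1),\qquad n_v\le a_{|v|}+CnP_0(v).
\end{equation}

Fix $v$ with $P_0(v)>0$, and write
$$a=a_{|v|},\quad p=p_v,\quad N_i=nP_0(vi),\quad b_i=a+n_{vi},\quad x_i=b_i-\lambda N_i.$$
Let $N$, $b$, $x$ be the sums over $i=0,1$, and put $\hat p=b_0/b$. By (\ref{good}), $x_i\ge(1-\lambda/\lambda')b_i$ and $x\ge(\lambda'-\lambda)N$. The posterior law of $V_v$ is ${\rm Beta}(b_0,b_1)$. Put $\chi(y)=\log\Gamma(y)-y\log y+y$, for which $-1/y<\chi'(y)<0$. The beta integral gives
$$\log E_{\Pi_n}e^{\lambda Nk(p,V_v)}=\lambda Nk(p,\hat p)+x\,k\Bigl(\frac{x_0}x,\hat p\Bigr)+\sum_i\bigl(\chi(x_i)-\chi(b_i)\bigr)-\bigl(\chi(x)-\chi(b)\bigr).$$
The terms with $\chi$ add up to at most $\sum_i\log(b_i/x_i)\le C\sum_iN_i/b_i$. For the other two terms use $k(t,\hat p)\le(t-\hat p)^2/(\hat p(1-\hat p))$ together with
$$\frac{x_0}x-\hat p=\frac{\lambda N(\hat p-p)}x,\qquad\hat p-p=\frac{a(1-2p)+\Delta_v}b,\qquad\Delta_v=n_{v0}-pn_v.$$
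Summing over $v$ by (\ref{chain}) and independence, we get
\begin{equation}\label{series}
\frac1n\log E_{\Pi_n}e^{\lambda nK}\le C\sum_vP_0(v)\Bigl\{\frac{a^2(1-2p)^2}{b_0b_1}+\frac{\Delta_v^2}{b_0b_1}+\Bigl(\frac p{b_0}+\frac{1-p}{b_1}\Bigr)\Bigr\}.
\end{equation}

Each summand tends to zero almost surely. We show that the three terms in braces are dominated. The first is at most $(1-2p)^2\le2k(p,1/2)$, whose weighted sum is $2K(P_0,\mu)$. The third is at most $1/a$, whose weighted sum is $\sum1/a_m$. The second vanishes if $p\in\{0,1\}$. Otherwise (\ref{good}) gives $b_0b_1\ge p(1-p)(a+n_v)^2/C$, so it is at most
$$C\sup_{j\ge0}\frac{\Delta_v(j)^2}{p(1-p)(a+j)^2}.$$
Here $\Delta_v(j)$ is the value of $\Delta_v$ after $j$ visits to $v$. It is a centered random walk with step variance $p(1-p)$. Doob's inequality on the blocks $2^la\le a+j<2^{l+1}a$ shows that the supremum has mean at most $16/a$. So its weighted sum is almost surely finite. By dominated convergence the right side of (\ref{series}) tends to zero. Markov's inequality now gives $\limsup\frac1n\log\Pi_n(K\ge\varepsilon)\le-\lambda\varepsilon$.

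\emph{Lower bound.} Let $\lambda>\theta(u_*)$. We claim that almost surely there are arbitrarily large $m$ for which some node $w$ of depth $m+1$ and some $n$ satisfy
\begin{equation}\label{deficit}
a_m+n_w\le\lambda nP_0(w).
\end{equation}
For $\lambda>1$ this follows from the law of large numbers. It remains to treat $\lambda=\theta(u)$ with $0<u<u_*$. Choose $\kappa>0$ with $u\kappa<\log2$ and $a_m\le\kappa m$ for infinitely many $m$, and consider only these $m$. Put $N_*=\kappa m/(\lambda-e^{-u})$, which is positive.

By martingale convergence, a fixed positive fraction of the nodes of depth $m+1$ have $2^mP_0(w)$ in a fixed compact subset of $(0,\infty)$. Hence at least a constant times $2^m/m$ of them have masses within a factor $1+1/m$ of each other. Choose $n$ such that $N_*\le nP_0(w)\le N_*+O(1)$ for all these nodes. By Stirling's formula, each of them satisfies $n_w\le e^{-u}N_*$ with probability at least
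$$\exp\{-N_*(1-e^{-u}-ue^{-u})-o(m)\}=e^{-u\kappa m-o(m)}.$$
Multinomial counts are negatively associated \cite{jp}. So the probability that all these counts exceed $e^{-u}N_*$ is at most the product of the individual probabilities, which tends to zero because $u\kappa<\log2$. If $n_w\le e^{-u}N_*$, then $a_m+n_w\le\lambda N_*$, and (\ref{deficit}) holds. This proves the claim.

Let $w$ and $n$ satisfy (\ref{deficit}), and let $v$ be the parent of $w$. As $m\to\infty$ we have $n\to\infty$ and $P_0(v)\to0$. Let $V=P(w)/P(v)$. By (\ref{chain}), $K\ge P_0(w)\log(1/V)-P_0(v)\log2$. When $a_m\ge1$, the posterior law of $V$ is stochastically smaller than ${\rm Beta}(a_m+n_w,1)$, so $\Pi_n(V\le y)\ge y^{a_m+n_w}$. Hence
$$\Pi_n(K\ge\varepsilon)\ge\exp\bigl\{-\lambda n\bigl(\varepsilon+P_0(v)\log2\bigr)\bigr\},$$
which gives the lower bound.

\emph{Proof of} (\ref{allsets}). If $u_*>0$, it fails for $A=\{K\ge\varepsilon\}$. If $u_*=0$, the upper bound follows because $K\ge\essinf_AK$ almost everywhere on $A$. The lower bound follows from Theorem \ref{thm:2}. Indeed, (\ref{chain}) is a sum of independent nonnegative terms, each with essential infimum zero, and its prior mean is at most $K(P_0,\mu)+\sum1/a_m$. So $P_0$ is in the Kullback-Leibler support. Finally, if $a_m$ is nondecreasing, then $\sum1/a_m<\infty$ implies $m/a_m\to0$.
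\end{proof}

\section{Convergence Rates of Posterior Distributions}

Finally we give a finite sample bound. Let
$$r_n=-\frac1n\log\int e^{-nK(P)}\,\Pi(dP)$$
be the index of resolvability. The prior mass condition $\Pi(K\le\varepsilon_n^2)\ge e^{-n\varepsilon_n^2}$ implies $r_n\le2\varepsilon_n^2$. It is known that $r_n$ controls the risk of averaged predictive densities \cite{bar2} and of posteriors with a tempered likelihood \cite{zha}. For the ordinary posterior, the general theorem of Ghosal, Ghosh and van der Vaart \cite{ggv} requires entropy conditions as well. With independent splits, the prior mass condition alone gives the rate $\varepsilon_n\sqrt{\log(1/\varepsilon_n)}$.

\begin{thm}\label{thm:4}
There is a universal constant $C$ such that, for every prior with independent splits, every $P_0$ and every $n$ with $0<r_n\le1$,
$$E_0\int H(P,P_0)^2\,\Pi_n(dP)\le C\,r_n\log\frac e{r_n}.$$
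In this inequality $r\log(e/r)$ cannot be replaced by a function of smaller order as $r\to0$.
\end{thm}

\begin{proof}
Let $h(p,t)$ be the Hellinger distance between Bernoulli laws. We first show that
\begin{equation}\label{hchain}
H(P,P_0)^2\le9\sum_vP_0(v)\,h(p_v,V_v)^2.
\end{equation}
Inequalities of this kind are known, see Jayram \cite{jay}; here is a short proof. The function $\varphi(y)=4/(1+y)-2$ satisfies $\varphi(1)=0$, $\varphi(y)\ge1-y$ and
$$\varphi(yz)-\varphi(y)\le\frac{4y}{(1+y)^2}(1-z)+4(1-z)^2\qquad(y,z\ge0).$$
Let $Y_m=\sqrt{P(v)/P_0(v)}$, where $v$ is the node of depth $m$ containing $X_1$. Then $Y_{m+1}=Y_mz$. Given $v$, the variable $1-z$ has mean $h(p_v,V_v)^2/2$ and second moment at most $h(p_v,V_v)^2$. So $2-2E_0Y_m\le2E_0\varphi(Y_m)$ is bounded by the right side of (\ref{hchain}). Letting $m\to\infty$ gives (\ref{hchain}).

By (\ref{chain}) and independence,
$$nr_n=\sum_v\rho_v,\qquad\rho_v=-\log\int e^{-nP_0(v)k(p_v,t)}\,\pi_v(dt).$$
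Fix $v$ with $N:=nP_0(v)>0$. By symmetry assume that $p=p_v\le1/2$. Put
$$q=Np,\qquad d(t)=(\sqrt{Nt}-\sqrt q)^2,\qquad T_t=(\sqrt{n_{v0}}-\sqrt{Nt})^2.$$
Then $d(t)\le Nh(p,t)^2\le7d(t)$ and $d(t)\le Nk(p,t)$. In particular,
\begin{equation}\label{small}
\int\min(d,1)\,d\pi_v\le2\int(1-e^{-d})\,d\pi_v\le2\rho_v.
\end{equation}

Let $\langle\cdot\rangle$ denote the posterior average over $t=V_v$. Let $E_t$ denote expectation when $(n_{v0},n_{v1},n-n_v)$ is multinomial with means $(Nt,N(1-t),n-N)$, and let $L(t)$ be the likelihood ratio of $t$ against $p$. Jensen's inequality, for the probability measure proportional to $e^{-Nk(p,t)}\pi_v(dt)$, gives $-E_0\log\int L\,d\pi_v\le\rho_v$. Hence for any bounded $F=F(t,n_{v0})\ge0$,
\begin{equation}\label{transfer}
E_0\langle F\rangle\le E_0\log\int e^FL\,d\pi_v+\rho_v\le\int(E_te^F-1)\,\pi_v(dt)+\rho_v.
\end{equation}
Chernoff's bound shows that $T_t>s$ has probability at most $2e^{-s}$ under $E_t$. So $E_te^{T_t/2}\le3$. From (\ref{small}) and (\ref{transfer}) we get
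$$E_0\langle\min(d,1)\rangle\le5\rho_v,\qquad E_0\langle T_t1_{\{d>1\}}\rangle\le10\rho_v.$$

If $N\le1$, then $d\le1$ and $E_0\langle d\rangle\le5\rho_v$. Suppose that $N>1$, and let $\tau\ge1$. Since $d(t)\le2T_p+2T_t$,
$$d\le4\tau\min(d,1)+4T_t1_{\{d>1\}}+4T_p1_{\{T_p>\tau\}}.$$
The last term has mean at most $Ce^{-\tau/2}$. If $q\le1$, then $T_p>\tau$ forces $T_p\le n_{v0}$, and the mean is at most $4e^{-\tau}E_0(n_{v0}e^{n_{v0}})\le Cqe^{-\tau}$. Therefore
$$E_0\langle d\rangle\le60\tau\rho_v+C\min(1,q)\,e^{-\tau/2}.$$

The sum of $\min(1,q)$ over the nodes with $N>1$ is at most $2n$. Indeed, fewer than $n$ nodes have two children of $P_0$-mass above $1/n$. For the other nodes with $N>1$ the smaller children are disjoint, so their values of $q$ add up to at most $n$. Summing over $v$ in (\ref{hchain}) we obtain
$$E_0\int H(P,P_0)^2\,\Pi_n(dP)\le C\bigl(\tau r_n+e^{-\tau/2}\bigr).$$
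Take $\tau=2\log(e/r_n)$.

For the last assertion let $P_0$ be uniform, and take integers $N\ge1$ and $m\ge0$. Put $n=N2^m$ and $w=4^{-N}$. At depth $m$ let $V_v=1$ with probability $w$ and $V_v=1/2$ otherwise. Let all other splits equal $1/2$. Then $r_n=-N^{-1}\log(1-w)$, so $r_n\log(e/r_n)\le Cw$, and $r_n\to0$ as $N\to\infty$. Given $n_v=j\le2N$, the expected posterior probability of $V_v=1$ is
$$2^{-j}\,\frac{w2^j}{1-w+w2^j}\ge\frac w2.$$
Also $n_v\le2N$ with probability at least $1/2$. Since $H(P,P_0)^2=(2-\sqrt2)\,2^{-m}\#\{v:V_v=1\}$, the expected posterior risk is at least $w/8$.
\end{proof}

\end{document}
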